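\documentclass[10pt,onecolumn,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Error Bounds for Continuous Conditional GANs:\\ One Short Proof for Both Vicinal Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper concerns the error bounds of Ding et al.\ for a discriminator trained with the \textit{hard} or the \textit{soft vicinal discriminator loss} (HVDL, SVDL). The published argument works one label at a time and has two problems: (P1) it applies a concentration inequality for one discriminator to a supremum over discriminators; and (P2) it needs a separate concentration lemma for each loss and a uniform convergence theorem for kernel density estimates. We address them by (S1) integrating over the label first, using the fact that the $k$-th nearest sample has weight at most $1/k$; and (S2) estimating in mean and in $L^1$. One elementary argument then gives both published inequalities, with the same numerical coefficients and no extra term. The statement needs two qualifications. Its unspecified constants must be allowed to depend on the network architecture, and the label densities must be smooth across the ends of the label range. We show by counterexamples that it is false without either one.
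\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

The \textit{continuous conditional generative adversarial network} (CcGAN) of Ding et al.\ \cite{ding2021,ding2023} extends conditional GANs \cite{mirza} to scalar labels. At a label $y$, its discriminator is trained on images whose labels are near $y$, and $y$ is drawn from a \textit{kernel density estimate} (KDE). The main theoretical result \cite[Theorems 1 and 2]{ding2023} bounds the excess loss of this discriminator. Its proof has two problems.

\noindent\textbf{(P1)} Lemmas 1 and 2 of \cite{ding2023} apply Hoeffding's inequality to a fixed discriminator and then take a supremum. The exceptional event depends on the discriminator, so this step is invalid. The usual repair puts a capacity factor in front of the local variance terms, which changes their explicit coefficients.

\noindent\textbf{(P2)} The proof needs a concentration lemma and a uniform deviation theorem for each loss. It also imports a high-probability bound on the sup-norm error of a KDE.

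Both problems come from seeking an accurate estimate at each label. The loss is an integral over labels, so what matters is the \emph{total} weight that each image receives. For either vicinity, that weight is at most a harmonic sum of the gaps between consecutive labels. The sampling error of the images is therefore of order $N^{-1/2}$ up to logarithms, whatever the width of the vicinity. This is small enough to be absorbed, with its capacity factor, by the KDE terms already in the theorem.

That averaged local estimates can have parametric variance is known for nearest neighbors \cite{abadie,portier}. The closest work is that of Portier, Truquet and Yamane \cite{portier}, who also separate marginal error, conditional noise and bias. Their variance bound is for one test function and a density bounded above and below. Controlling the total weight of a sample point goes back to Stone \cite{stone}, and our $L^1$ estimates for the KDE are classical \cite{devroyegyorfi}. Our bias estimate starts from the Lipschitz argument of \cite{ding2023}, in the weighted form of \cite[Proposition 1]{avar}. The latter paper studies bias and variance at a single target label. Covering-number bounds for vicinal risks in which every sample has mass $1/N$ appear in \cite{zhang}, and overfitting by unrestricted discriminators is well known \cite{arora}. We know of no proof of the CcGAN bounds besides that of \cite{ding2021,ding2023}. This paper makes two contributions:

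\begin{itemize}
\item In Section~\ref{sec:bounds}, we obtain both inequalities from three short lemmas shared by the two losses. The proof uses Markov's and Chebyshev's inequalities and three textbook facts about suprema. It uses no lemma of \cite{ding2023}, no concentration of a random denominator and no uniform KDE theorem.
\item In Section~\ref{sec:necessity}, we show that the statement is false if its constants depend on the confidence level alone, or if smoothness is only one-sided at the ends of the label range. We do not prove the theorem under those readings, since no proof exists.
\end{itemize}

\section{From Vicinal Weights to HVDL and SVDL}\label{sec:losses}

Real and fake data are treated alike. We attach an index $s\in\{r,g\}$ only when both appear. Let $(\bm X_i,Y_i)$, $1\le i\le N$, be i.i.d.\ image-label pairs with density $p(\bm x|y)p(y)$, where $p(y)$ vanishes outside $[0,1]$. The letter $p$ alone denotes this label density. Fix $\sigma,\kappa,\nu>0$, let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
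\[
w(t,y)=\begin{cases}\one_{\{|t-y|\le\kappa\}}&\text{for HVDL},\\ e^{-\nu(t-y)^2}&\text{for SVDL},\end{cases}
\qquad
\omega_i(y)=\frac{w(Y_i,y)}{\sum_j w(Y_j,y)},
\qquad
\hat p(y)=\frac1N\sum_j\varphi_\sigma(y-Y_j).
\]
An empty hard vicinity contributes nothing, that is, $0/0=0$. For bounded $f$, define
\[
Pf=\iint f(\bm x,y)p(\bm x|y)p(y)\,d\bm x\,dy,
\qquad
\widehat Pf=\int_\R\sum_i\omega_i(y)f(\bm X_i,y)\,\hat p(y)\,dy .
\]
The theoretical and vicinal discriminator losses are
\[
\cL(D)=P^r[-\log D]+P^g[-\log(1-D)],
\qquad
\widehat\cL(D)=\widehat P^r[-\log D]+\widehat P^g[-\log(1-D)] .
\]
The two choices of $w$ give the normalized HVDL and SVDL of \cite{ding2023}.

\section{Error Bounds of $D$ Under Both Vicinal Losses}\label{sec:bounds}

In this section, we state the lemmas and the two bounds. Let $\cD$ be the hypothesis space. Let $D^*$ minimize $\cL$ over all discriminators, and let $\widetilde D$ minimize it over $\cD$. Let $\widehat D^{\rm HVDL}$ and $\widehat D^{\rm SVDL}$ minimize the respective vicinal losses over $\cD$. As usual, we assume that these minimizers exist and that suprema over $\cD$ are measurable. Write
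\[
N_{y,\kappa}=\#\{i:|Y_i-y|\le\kappa\},
\]
and, for the soft vicinity,
\[
W(y)=\int w(t,y)p(t)\,dt,\qquad
p_w(t|y)=\frac{w(t,y)p(t)}{W(y)},\qquad
m(y)=\E_{y'\sim p_w(\cdot|y)}|y'-y| .
\]

\begin{definition}[H\"older class]
$\Sigma(L)$ consists of the differentiable functions on $\R$ whose derivative is $L$-Lipschitz.
\end{definition}

The assumptions are the following.

\noindent\textbf{(A1)} Every $D\in\cD$ is measurable, and $-\log D$ and $-\log(1-D)$ take values in $[0,U]$, where $U<\infty$.

\noindent\textbf{(A2)} For $y,y'\in[0,1]$, $|p_r(\bm x|y')-p_r(\bm x|y)|\le g^r(\bm x)|y'-y|$, where $\int g^r=M^r$.

\noindent\textbf{(A3)} The same holds for $p_g$, with $g^g$ and $M^g$.

\noindent\textbf{(A4)} The label densities satisfy $p_r\in\Sigma(L^r)$ and $p_g\in\Sigma(L^g)$.

\noindent\textbf{(A5)} The sets $\{D>t\}$, with $D\in\cD$ and $t\in\R$, form a family of VC dimension at most $d$, where $1\le d<\infty$. So do the sets $\{D<t\}$.

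\begin{remark}[Relation to the published assumptions]
(A1)--(A4) are those of \cite{ding2023}, with derivatives at $0$ and $1$ taken two-sided. (A5) is not listed there, but the supplement of \cite{ding2023} defines $\cD$ by a network of fixed architecture. A family of sets with $k$ real parameters has finite VC dimension if membership can be decided by a bounded number of arithmetic operations, exponentials and comparisons \cite[Theorem 8.14]{anthony}. Hence (A5) is automatic for a fixed architecture built from linear, convolutional, ReLU, pooling, sigmoid and softmax layers.
\end{remark}

The three lemmas concern a single sample. Let $\cF=\{-\log D:D\in\cD\}$ for real data and $\cF=\{-\log(1-D):D\in\cD\}$ for fake data. For $f\in\cF$, put $\bar f(t,y)=\int f(\bm x,y)p(\bm x|t)\,d\bm x$.

\begin{lemma}[Lemma for the images]\label{lem:images}
Under (A1) and (A5), there is an absolute constant $c$ such that, for either vicinity,
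\[
Z\triangleq\sup_{f\in\cF}\Big|\int\sum_i\omega_i(y)\big[f(\bm X_i,y)-\bar f(Y_i,y)\big]p(y)\,dy\Big|
\quad\text{satisfies}\quad
\E Z\le cU\sqrt d\,N^{-2/5}.
\]
\end{lemma}

\begin{lemma}[Lemma for the vicinity]\label{lem:bias}
Assume (A1)--(A3). For $y\in[0,1]$, let
\[
\theta(y)=\frac1U\sup_{f\in\cF}\Big|\sum_i\omega_i(y)\bar f(Y_i,y)-\bar f(y,y)\Big|\in[0,1].
\]
Then $\Pr\{\theta(y)>b(y)\}\le3/\sqrt N$, where $b$ is defined on $\R$ by
\[
b(y)=\begin{cases}M\kappa/2+\one_{\{N_{y,\kappa}=0\}}&\text{for HVDL},\\[2pt] Mm(y)+1/(\sqrt N\,W(y))&\text{for SVDL}.\end{cases}
\]
\end{lemma}

\begin{lemma}[Lemma for the KDE]\label{lem:kde}
If $\sigma\le1$, then $\E\|\hat p-p*\varphi_\sigma\|_1\le2/\sqrt{N\sigma}$. Under (A4), for every $\sigma$, the quantity $\beta\triangleq\|p*\varphi_\sigma-p\|_1$ satisfies $\sigma^2+\beta\le L\sigma^2$.
\end{lemma}

In the two theorems, $C$ depends only on $\delta$ and $d$.

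\begin{theorem}[Error bound for HVDL]\label{thm:hard}
Under (A1)--(A5), for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\cL(\widehat D^{\rm HVDL})-\cL(D^*)\le{}&
2U\sum_{s\in\{r,g\}}\left(\sqrt{\frac{C\log N^s}{N^s\sigma}}+L^s\sigma^2\right)+2\kappa U(M^r+M^g)\\
&+2U\sqrt{\frac12\log\frac8\delta}\sum_{s\in\{r,g\}}\E_{y\sim\hat p_s}\frac1{\sqrt{\max\{N^s_{y,\kappa},1\}}}
+\cL(\widetilde D)-\cL(D^*).
\end{align*}
\end{theorem}

\begin{theorem}[Error bound for SVDL]\label{thm:soft}
Under (A1)--(A5), for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\cL(\widehat D^{\rm SVDL})-\cL(D^*)\le{}&
2U\sum_{s\in\{r,g\}}\left(\sqrt{\frac{C\log N^s}{N^s\sigma}}+L^s\sigma^2\right)
+2U\sum_{s\in\{r,g\}}M^s\,\E_{y\sim\hat p_s}m^s(y)\\
&+4U\sqrt{\frac12\log\frac{16}\delta}\sum_{s\in\{r,g\}}\frac1{\sqrt{N^s}}\E_{y\sim\hat p_s}\frac1{W^s(y)}
+\cL(\widetilde D)-\cL(D^*).
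\end{align*}
\end{theorem}

\begin{remark}
Complete proofs are in Supp.~\ref{supp:proofs}.
\end{remark}

\begin{remark}[Illustration of Theorems~\ref{thm:hard} and~\ref{thm:soft}]
Theorem~\ref{thm:hard} has $\max\{N_{y,\kappa},1\}$ where \cite{ding2023} has $N_{y,\kappa}$. This strengthens it: the Gaussian KDE gives positive mass to empty vicinities, so the published expectation is infinite when taken over $\R$. The published Theorem 2 writes $\hat p_w$ for the density that its lemma calls $p_w$. Our proof also covers the reading in which $\hat p_w$ is empirical. The proof gives $C=O(d^{5/4}\delta^{-5/2})$. No formula for $C$ is asserted in \cite{ding2023}, and we have not tried to optimize it.
\end{remark}

\section{Necessity of the Two Qualifications}\label{sec:necessity}

In this section, we give two counterexamples. Each applies to both theorems as written above. The proofs of the theorems do not use them.

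\noindent\textbf{Common setup:} Take $\delta=1/2$, $N^r=N^g=N$, $\kappa=2$, $\nu=1$ and $\sigma\le1/2$. The real and fake samples are independent and have the same law. Images are uniform on $[0,1]$ and independent of labels, so (A2) and (A3) hold with any $M>0$. Discriminators take values in $[1/4,3/4]$, and $U=\log4$. Then $D^*=1/2$ and
\[
\cL(D)-\cL(D^*)=P\big[-\log\big(4D(1-D)\big)\big].
\]
The integrand is nonnegative, and it equals $\gamma\triangleq\log(4/3)$ where $D=1/4$.

A draw from $\hat p$ has the form $y=Y_j+\sigma G$ with $G$ standard normal, and lies within $1+\sigma|G|$ of every point of $[0,1]$. Hence $N_{y,\kappa}=N$ outside a set of $\hat p$-mass at most $\sigma^2$. Also $\E_{\hat p}\,m\le2$ and $\E_{\hat p}[1/W]\le\E e^{(1+|G|/2)^2}<\infty$. So either theorem implies that, with probability at least $1/2$,
\begin{equation}\label{eq:claim}
\cL(\widehat D)-\cL(\widetilde D)\le K\left(\sqrt{\frac{C\log N}{N\sigma}}+(1+L)\sigma^2+M+\frac1{\sqrt N}\right),
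\end{equation}
where $K$ is an absolute constant.

\subsection{The Constant Must Depend on the Architecture}

Let $p(y)=30y^2(1-y)^2$ on $[0,1]$, so that $p\in\Sigma(60)$. Let $\cD_k$ consist of the constant $1/2$ and all continuous piecewise linear functions of $x$ that have at most $k$ breakpoints, take values in $[1/4,3/4]$, and equal $1/4$ on a set of measure at least $1/2$. A ReLU network with one hidden layer of width $k+1$ represents all of them.

Take $k=3N$. Almost surely, some member of $\cD_k$ has a narrow peak of height $3/4$ at each real image and equals $1/4$ at each fake image. Its vicinal loss is strictly smaller than that of $1/2$. Thus no empirical minimizer is the constant $1/2=\widetilde D$, and
\[
\cL(\widehat D)-\cL(\widetilde D)\ge\gamma/2\quad\text{almost surely}.
\]
If $C$ does not depend on $k$, this contradicts \eqref{eq:claim} for $\sigma=N^{-1/5}$, small $M$ and large $N$. The same argument applies to the single class $\bigcup_k\cD_k$. So (A1)--(A4) alone do not suffice, even if $C$ may depend on the class and the distributions.

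\subsection{Smoothness Must Hold Across the Endpoints}\label{sec:boundary}

Let $p$ be uniform on $[0,1]$. With one-sided derivatives at the endpoints, it would satisfy (A4) with $L=1$. Put $A_0=[1/2,1/2+0.9\sigma]$ and $A_1=[0,\sigma]$. Let $\cD=\{D_0,D_1\}$, where $D_j=1/4$ for $y\in A_j$ and $D_j=1/2$ otherwise. Then $\cL(D_1)-\cL(D_0)=0.1\gamma\sigma$.

Fix a small $\sigma$ and let $N\to\infty$. By the law of large numbers,
\[
\widehat\cL(D_1)-\widehat\cL(D_0)\longrightarrow\gamma\left(\int_{A_1}p*\varphi_\sigma-\int_{A_0}p*\varphi_\sigma\right).
\]
The limit is negative, since $p*\varphi_\sigma\le\Pr\{G\le1\}<0.85$ on $A_1$ and $p*\varphi_\sigma\ge0.99$ on $A_0$. Hence the left side of \eqref{eq:claim} equals $0.1\gamma\sigma$ with probability tending to one. With $M=\sigma^2$ and any $C$ independent of $N$, the right side tends to $3K\sigma^2$. This is a contradiction for small $\sigma$.

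\section{Conclusion}

The error bounds for HVDL and SVDL follow from one argument that integrates over the label before estimating the sampling error. For a fixed architecture and label densities that are smooth on the line, the published inequalities hold with their stated coefficients. Neither condition can simply be dropped.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Theoretical Analysis for Both Vicinal Losses}\label{supp:proofs}

\subsection{Some Standard Facts}

If $q,q'$ are probability densities and $0\le\psi\le B$, then subtracting $B/2$ from $\psi$ gives
\begin{equation}\label{eq:tv}
\Big|\int\psi\,(q-q')\Big|\le\frac B2\|q-q'\|_1 .
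\end{equation}
We also use three textbook facts \cite{anthony,blm}. Here the $\varepsilon_i$ are independent uniform signs, independent of all other variables.
\begin{itemize}
\item \textbf{Symmetrization.} If $\zeta_1,\dots,\zeta_N$ are independent, the $a_i$ are real numbers and $\cF$ is uniformly bounded, then
\[
\E\sup_{f\in\cF}\Big|\sum_ia_i[f(\zeta_i)-\E f(\zeta_i)]\Big|\le2\,\E\sup_{f\in\cF}\Big|\sum_i\varepsilon_ia_if(\zeta_i)\Big|.
\]
\item \textbf{Sauer's lemma.} A family of VC dimension at most $d$ cuts at most $(N+1)^d$ subsets from $N$ points.
\item \textbf{Massart's lemma.} For finite $V\subset\R^N$, $\E\max_{v\in V}|\sum_i\varepsilon_iv_i|\le\max_{v\in V}\|v\|_2\sqrt{2\log(2|V|)}$.
\end{itemize}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:images}]
Let $a_i=\int\omega_i\,p$ be the total weight of image $i$. Reorder the pairs so that $Y_1<\dots<Y_N$, and put $Y_0=0$ and $Y_{N+1}=1$. The gaps $\Delta_j=\int_{Y_j}^{Y_{j+1}}p$ are the spacings of $N$ uniform points. Each has law $\mathrm{Beta}(1,N)$, so $\E\Delta_j^2\le2/N^2$.

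Suppose that $k$ sample labels, counting $Y_i$, lie between $y$ and $Y_i$. Each has at least the weight of $Y_i$, so $\omega_i(y)\le1/k$. Integrating gap by gap gives
\[
a_i\le\sum_{k=1}^{i}\frac{\Delta_{i-k}}k+\sum_{k=1}^{N-i+1}\frac{\Delta_{i+k-1}}k .
\]
With $H_N=\sum_{k\le N}1/k$, the triangle inequality in $L^2$ yields $\E a_i^2\le8H_N^2/N^2$. Hence
\begin{equation}\label{eq:weights}
\E\|a\|_2\le H_N\sqrt{8/N}.
\end{equation}

Now condition on the labels, and write $\E'$ for the conditional expectation. The images are independent with densities $p(\cdot|Y_i)$. Discard the indices with $a_i=0$. Draw $T_i$ with density $\omega_i\,p/a_i$, independently of each other and of the images, and put $\zeta_i=(\bm X_i,T_i)$. The integral defining $Z$ is the average over the $T_i$ of $\sum_ia_i[f(\zeta_i)-\E'f(\zeta_i)]$. Jensen's inequality, symmetrization and the identity $f=\int_0^U\one_{\{f>t\}}\,dt$ give
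\[
\E'Z\le2U\,\E'\sup_{f,t}\Big|\sum_i\varepsilon_ia_i\one_{\{f(\zeta_i)>t\}}\Big|
\le2U\|a\|_2\sqrt{2\log\big(2(N+1)^d\big)} .
\]
The last step uses (A5) and the lemmas of Sauer and Massart, given the $\zeta_i$. By \eqref{eq:weights},
\[
\E Z\le8UH_N\sqrt{2d\log(N+1)/N}\le cU\sqrt d\,N^{-2/5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $y$ and put $h_i=\min\{1,M|Y_i-y|/2\}$. By \eqref{eq:tv} and (A2) or (A3), we have $|\bar f(Y_i,y)-\bar f(y,y)|\le Uh_i$. Unless the vicinity is empty, it follows that
\begin{equation}\label{eq:theta}
\theta(y)\le\sum_i\omega_i(y)h_i .
\end{equation}
For HVDL, this shows that $\theta(y)\le b(y)$ always.

For SVDL, write $w_i=w(Y_i,y)$, $\eta=\E[w_1h_1]$ and $\tau=(2\eta+N^{-1/2})/W(y)$. Then $\tau\le b(y)$. As $\theta\le1$, we may assume $\tau<1$. By \eqref{eq:theta}, the event $\theta(y)>\tau$ forces $\sum_i\xi_i>0$, where the $\xi_i=w_i(h_i-\tau)$ are i.i.d. Put $\mu=\eta+N^{-1/2}$. Since $w_1,h_1,\tau\in[0,1]$,
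\[
\E\xi_1=-\mu,\qquad \E\xi_1^2\le\E[w_1(h_1+\tau)]=3\eta+N^{-1/2}\le3\mu .
\]
Chebyshev's inequality gives $\Pr\{\sum_i\xi_i>0\}\le3/(N\mu)\le3/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kde}]
The variable $\hat p(y)$ has mean $(p*\varphi_\sigma)(y)$ and variance at most $(p*\varphi_\sigma^2)(y)/N$. Moreover, $\varphi_\sigma^2=\varphi_{\sigma/\sqrt2}/(2\sqrt\pi\sigma)$. By Cauchy--Schwarz with the weight $1+y^2$, for $\sigma\le1$,
\[
\big(\E\|\hat p-p*\varphi_\sigma\|_1\big)^2\le\frac\pi N\int(1+y^2)(p*\varphi_\sigma^2)(y)\,dy
\le\frac{\sqrt\pi\,(2+\sigma^2/2)}{2N\sigma}\le\frac4{N\sigma}.
\]
Under (A4), $|p''|\le L\one_{[0,1]}$ almost everywhere. Taylor's formula gives $\|p(\cdot+u)-p-up'\|_1\le Lu^2/2$, and averaging over $u\sim\mathcal N(0,\sigma^2)$ gives $\beta\le L\sigma^2/2$. Finally, $p(0)=p'(0)=0$, so $1=\int_0^1p\le\int_0^1Ly^2/2\,dy=L/6$. Thus $\sigma^2+\beta\le L\sigma^2$.
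\end{proof}

\subsection{Proofs of the Error Bounds}

\begin{theorem}\label{thm:uniform}
Assume (A1)--(A3) and (A5), and let $\delta\in(0,1)$. There is $C_0$, depending only on $\delta$ and $d$, such that for either sample and either vicinity, with probability at least $1-\delta/2$,
\[
\sup_{f\in\cF}|\widehat Pf-Pf|\le U\left(\sqrt{\frac{C_0}{N\sigma}}+\sigma^2+\beta+\E_{y\sim\hat p}\,b(y)\right).
\]
\end{theorem}

\begin{proof}
The left side is at most $U$, so we may assume $\sigma\le1$. In $\widehat Pf$, first replace $\hat p$ by $p$, then $f(\bm X_i,y)$ by $\bar f(Y_i,y)$, and finally the weighted sum by $\bar f(y,y)$. The result is $Pf$. By \eqref{eq:tv} and the definitions of $Z$ and $\theta$,
\[
\frac1U\sup_{f}|\widehat Pf-Pf|\le\frac12\|\hat p-p\|_1+\frac ZU+\int\theta\,p .
\]
Let $\rho=\int\one_{\{\theta>b\}}\,p$. Using \eqref{eq:tv} again,
\[
\int\theta\,p\le\rho+\int\min\{1,b\}\,p\le\rho+\E_{\hat p}\,b+\frac12\|\hat p-p\|_1 .
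\]
Therefore
\[
\frac1U\sup_f|\widehat Pf-Pf|\le\beta+\E_{\hat p}\,b+R,
\qquad R\triangleq\|\hat p-p*\varphi_\sigma\|_1+Z/U+\rho .
\]
The three lemmas, with Fubini's theorem for $\rho$, give $\E R\le2/\sqrt{N\sigma}+(c+3)\sqrt d\,N^{-2/5}$. Put $A=2(c+3)\sqrt d/\delta$. By Markov's inequality, $R\le4/(\delta\sqrt{N\sigma})+AN^{-2/5}$ with probability at least $1-\delta/2$. Since
\[
AN^{-2/5}=(\sigma^2)^{1/5}\left(\frac{A^{5/4}}{\sqrt{N\sigma}}\right)^{4/5}\le\sigma^2+\frac{A^{5/4}}{\sqrt{N\sigma}},
\]
we can take $C_0=(4/\delta+A^{5/4})^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:soft}]
Let $\widehat D$ be either empirical minimizer, and note that $\frac12\log(8/\delta)>1$. If some $N^s=1$, the term containing $\log(8/\delta)$ or $\log(16/\delta)$ is at least $2U\ge\cL(\widehat D)-\cL(\widetilde D)$, and we are done. So let $N^r,N^g\ge2$.

Since $\widehat\cL(\widehat D)\le\widehat\cL(\widetilde D)$, we have $\cL(\widehat D)-\cL(\widetilde D)\le2\sup_{\cD}|\widehat\cL-\cL|$. Apply Theorem~\ref{thm:uniform} to both samples and use $\sigma^2+\beta\le L\sigma^2$. With probability at least $1-\delta$,
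\begin{equation}\label{eq:final}
\cL(\widehat D)-\cL(\widetilde D)\le2U\sum_{s\in\{r,g\}}\left(\sqrt{\frac{C_0}{N^s\sigma}}+L^s\sigma^2+\E_{y\sim\hat p_s}b^s(y)\right).
\end{equation}
Take $C=C_0/\log2$ and insert the definition of $b^s$. For HVDL, also use $\one_{\{N_{y,\kappa}=0\}}\le\max\{N_{y,\kappa},1\}^{-1/2}$. Each term is then at most the corresponding term of the theorem. Adding $\cL(\widetilde D)-\cL(D^*)$ to both sides finishes the proof.
\end{proof}

\begin{remark}[Other readings of the published statement]
If $\hat p_w$ is read empirically, $m(y)$ becomes $\hat m(y)=\sum_i\omega_i(y)|Y_i-y|$. Then $\theta\le M\hat m$ always, by \eqref{eq:theta}, and the proof runs unchanged with $b=M\hat m$.

If (A4) holds only with one-sided derivatives at the endpoints, Theorem~\ref{thm:uniform} still applies. Let $v=p(0)+p(1)+\int_0^1|p'|$ be the total variation of $p$ on $\R$. Then $\|p(\cdot+u)-p\|_1\le v|u|$, so $\beta\le v\sigma$. Hence \eqref{eq:final} holds with $\sigma^2+v^s\sigma$ in place of $L^s\sigma^2$. Section~\ref{sec:boundary} shows that a term of order $\sigma$ is then unavoidable.
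\end{remark}

\end{document}
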